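\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\pa}{pa}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Sym}{\mathbb S}
\newcommand{\wh}{\widehat}
\newcommand{\off}{\mathrm{off}}

\begin{document}

\title{A Short Proof of Identifiability and Consistency\\
for Gaussian Chain Graph Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

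\begin{abstract}
Zhao, Zhang and Wang showed that a Gaussian chain graph can be identified, and recovered exactly from data, by splitting its precision matrix into a sparse part and a low-rank part. We give a short, self-contained proof of their recovery theorem and of the two theorems leading to it. The subgradient of the penalty at the estimator converges, by a pair of elementary inequalities. It supplies a matrix that annihilates the estimated low-rank part, and one linear identity then yields uniqueness and the error bound. The same identity proves identifiability. The argument needs no restricted optimization problem, fixed point theorem or perturbation theory for eigenvectors. It also removes the assumption of distinct eigenvalues, improves the stated rate, and gives almost sure conclusions. An example shows that a misprint in the original irrepresentable condition must be corrected.
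\end{abstract}

\section{Introduction}

Chain graphs describe systems in which some variables are symmetrically associated while others act as causes. They contain undirected graphs and directed acyclic graphs as special cases. Under the Andersson--Madigan--Perlman (AMP) interpretation \cite{AMP}, a Gaussian chain graph is a linear structural equation model with correlated noise. Conditional independences determine it only up to Markov equivalence, so exact recovery calls for further conditions, such as the restrictions on residual covariances in \cite{WB}.

Zhao, Zhang and Wang \cite{ZZW} found conditions of a different kind, based on the sparse plus low-rank decompositions of \cite{CSPP,CPW}. Their algorithm estimates the undirected edges by penalized likelihood, orders the chain components by conditional variances, and estimates the directed edges by regression. Their main result, Theorem 3 of \cite{ZZW}, says that it returns the true graph with probability tending to one. Their Theorem 1 gives local identifiability, and their Theorem 2, which carries most of the difficulty, gives uniqueness, a rate, and sign and rank consistency for the penalized estimator.

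The usual approach to such results is to construct a candidate of the right support and rank and then verify that it is optimal. This is laborious because the matrices of a given rank form a curved set. The proofs in \cite{ZZW} use three restricted problems, a contraction mapping, the Davis--Kahan theorem and seven lemmas, and they quote or adapt six more lemmas from \cite{CLLY}. The analysis in \cite{CPW} bounds the rotation of tangent spaces. Recent work also constructs a primal--dual witness: see \cite{FQW} for time series chain graphs, and \cite{PS}, where a chart of the rank variety is combined with Brouwer's theorem. The results of \cite{CPW,PS} include finite-sample bounds, which are not sought in \cite{ZZW} or here.

A second line of work, closer to ours, follows the dual variable. Its convergence to a certificate of minimal norm is proved for deconvolution in \cite{DP}, and the explicit candidate for that certificate goes back to \cite{Fuchs}. General model consistency theorems rest on partial smoothness \cite{VPF} or mirror-stratification \cite{FMP,FGMP}. In particular, \cite{FGMP} treats penalized least squares. Assuming that the noiseless problem has a unique solution, it proves almost sure convergence of the primal and dual variables, and then bounds the support or rank by the active constraints of the dual limit. A rank bound is also read from the subgradient in \cite{McRae}. We borrow from this literature both the convergence of the dual variable and its use in bounding support and rank.

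In this paper we show that, for the estimator of \cite{ZZW}, only linear algebra remains once the dual variable converges. Write $\Theta^*=\Omega^*+L^*$ for the true decomposition and $\Theta=\Omega+L$ for a competing one, and let $P$ project onto $\ker L^*$. If $WL=0$, then
\begin{equation}\label{eq:key}
W(\Omega-\Omega^*)P=W(\Theta-\Theta^*)P .
\end{equation}
One low-rank matrix is removed from the left and the other from the right, so there is no remainder to estimate. A quadratic polynomial in the dual variable serves as $W$. Moreover, the dual variable lies in a fixed compact set, and its limit can be found without knowing that the two estimated summands converge. Thus we need neither the noiseless decomposition problem nor a theorem on identification of manifolds. Beyond linear algebra and calculus, we use only the first order condition for a convex minimum and the law of the iterated logarithm.

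Section \ref{sec:model} recalls the model. Section \ref{sec:method} states the identifiability theorem and describes the algorithm, and Section \ref{sec:theory} states the consistency theorems. Section \ref{sec:example} works out an example, and Section \ref{sec:conclusion} concludes. The theorems are proved in full in the Appendix.

We use the following notation. The space $\Sym$ of symmetric $p\times p$ matrices has inner product $\langle A,A'\rangle=\tr(AA')$, and $\cP_{\mathcal M}$ is the orthogonal projection onto a subspace $\mathcal M$. The spectral, nuclear and entrywise maximum norms are $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$. For $A=(a_{ij})$, we write $\|A\|_0$ for the number of nonzero entries, $\col(A)$ for the column space, $A_{\off}$ for $A$ with its diagonal set to zero, and $\|A\|_{1,\off}=\sum_{i\ne j}|a_{ij}|$. Signs are taken entrywise. A statement holds \emph{eventually} if, almost surely, it holds for all sufficiently large $n$. Its probability then tends to one. As in \cite{ZZW}, $p$ and the true parameters are fixed.

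\section{Chain graph model}\label{sec:model}

Let $x=(x_1,\dots,x_p)^\top$ satisfy
\begin{equation}\label{eq:sem}
x=Bx+\epsilon,\qquad \epsilon\sim N(0,\Omega^{-1}),
\end{equation}
with $B=(\beta_{ij})$ and $\Omega=(\omega_{ij})\succ0$. The graph $\cG$ has an undirected edge $i-j$ when $i\ne j$ and $\omega_{ij}\ne0$, and a directed edge $j\to i$ when $\beta_{ij}\ne0$. In the latter case $j$ is a parent of $i$, and $\pa(\tau)$ denotes the set of all parents of nodes in $\tau$. The \emph{chain components} are the connected components of the undirected part of $\cG$. An ordering of them is \emph{causal} if every directed edge leads from a component to a strictly later one. The pair $(\Omega,B)$ is \emph{CG-feasible} if a causal ordering exists.

For such a pair $B$ is nilpotent, and $x$ has covariance $\Sigma=\Theta^{-1}\succ0$, where
\[
\Theta=(I-B)^\top\Omega(I-B)=\Omega+L,\qquad
L=B^\top\Omega B-B^\top\Omega-\Omega B .
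\]
Stars mark the true values, and $(\Omega^*,B^*)$ is always assumed CG-feasible.

\section{The method}\label{sec:method}

\subsection{Identifiability of $\cG$}

Let $K=\rank(L^*)$ and write $L^*=UDU^\top$, where $U^\top U=I_K$ and $D$ is diagonal and invertible. Put $P=I-UU^\top$ and $J=U\sign(D)U^\top$, and define
\[
\cS=\{N\in\Sym: N_{ij}=0\text{ whenever }\omega^*_{ij}=0\},\qquad
\cT=\{UY+Y^\top U^\top:Y\in\mathbb R^{K\times p}\}.
\]
Since $\Omega^*\succ0$, the space $\cS$ contains all diagonal matrices. For $N\in\Sym$, the choice $Y=\frac12U^\top N(I+P)$ shows that $N-PNP\in\cT$, while $PNP\perp\cT$. Hence
\begin{equation}\label{eq:proj}
\cP_{\cT^\perp}N=PNP .
\end{equation}
Identifiability rests on the transversality condition of \cite{CSPP}.

\begin{assumption}\label{as:trans}
$\cS\cap\cT=\{0\}$.
\end{assumption}

\begin{theorem}\label{thm:ident}
Under Assumption \ref{as:trans}, there is $\delta>0$ with the following property. If $(\Omega,B)$ is CG-feasible, $\|\Omega\|_0\le\|\Omega^*\|_0$, $\rank(L)\le K$, $\|\Omega-\Omega^*\|_{\max}<\delta$ and $(I-B)^\top\Omega(I-B)=\Theta^*$, then $(\Omega,B)=(\Omega^*,B^*)$.
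\end{theorem}

This contains Theorem 1 of \cite{ZZW}, which also requires $B$ to be near $B^*$ and the nonzero eigenvalues of $L^*$ to be distinct.

\subsection{Learning algorithm}

Let $\wh\Sigma$ be the average of $xx^\top$ over $n$ independent observations from \eqref{eq:sem}. Fix $\gamma>0$ and set
\[
l(\Theta)=\log\det\Theta-\tr(\Theta\wh\Sigma),\qquad
R(\Omega,L)=\|\Omega\|_{1,\off}+\gamma\|L\|_* .
\]
The algorithm of \cite{ZZW} has three stages, with tuning parameters $\lambda_n,\kappa_n,\nu_n>0$. The first computes a solution $(\wh\Omega,\wh L)$ of
\begin{equation}\label{eq:opt}
\min_{\Omega,L\in\Sym}\ -l(\Omega+L)+\lambda_nR(\Omega,L)
\quad\text{subject to}\quad\Omega\succ0,\ \ \Omega+L\succ0 .
\end{equation}

The second stage orders the chain components of $\wh\Omega$. Starting from $\cC=\emptyset$, it repeatedly selects a remaining component $\tau$ that minimizes
\begin{equation}\label{eq:score}
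\wh\cD(\tau,\cC)=\max_{i\in\tau}\big\{\wh\Sigma_{ii}
-\wh\Sigma_{i\cC}(\wh\Sigma_{\cC\cC})^{-1}\wh\Sigma_{\cC i}-(\wh\Omega^{-1})_{ii}\big\}
\end{equation}
and adds its nodes to $\cC$. Ties may be broken by any rule.

The third stage regresses each component $\tau$ on the union $\cC$ of its predecessors. This gives a matrix $\wh B^{\rm reg}$ with blocks $\wh\Sigma_{\tau\cC}(\wh\Sigma_{\cC\cC})^{-1}$ and zeros elsewhere. Replacing its singular values of size at most $\kappa_n$ by zero gives $\wh B^{\rm svd}$. The estimate $\wh B$ keeps those entries of $\wh B^{\rm svd}$ that lie in the regression blocks and exceed $\nu_n$ in absolute value, and is zero elsewhere. The output $\wh\cG$ is the graph of $(\wh\Omega,\wh B)$.

\section{Asymptotic theory}\label{sec:theory}

The information matrix $\Sigma^*\otimes\Sigma^*$ acts on $\Sym$ by $H\mapsto\Sigma^*H\Sigma^*$. For $(H_1,H_2)\in\cS\times\cT$ and $Z=\Sigma^*(H_1+H_2)\Sigma^*$, let
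\[
F(H_1,H_2)=(\cP_\cS Z,\cP_\cT Z),\qquad
F^\perp(H_1,H_2)=(\cP_{\cS^\perp}Z,\cP_{\cT^\perp}Z).
\]
If $F(H_1,H_2)=0$, then $\langle Z,H_1+H_2\rangle=0$, which forces $H_1+H_2=0$. So $F$ is invertible on $\cS\times\cT$ under Assumption \ref{as:trans}. With $g_\gamma(A,A')=\max\{\|A\|_{\max},\|A'\|_2/\gamma\}$, the irrepresentable condition reads as follows.

\begin{assumption}\label{as:irrep}
$g_\gamma\big(F^\perp F^{-1}(\sign(\Omega^*_{\off}),\gamma J)\big)<1$.
\end{assumption}

\begin{remark}\label{rem:diag}
This is Assumption 3 of \cite{ZZW} in the form used in the proof of Theorem 2 there, and it agrees with condition A4 of \cite{CLLY}. The display of that assumption in the arXiv version of \cite{ZZW} has $\sign(\Omega^*)$ in place of $\sign(\Omega^*_{\off})$, although the diagonal is not penalized. Section \ref{sec:example} shows that both consistency theorems would be false if the display were taken literally.
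\end{remark}

\begin{theorem}\label{thm:omega}
Let Assumptions \ref{as:trans} and \ref{as:irrep} hold, and let $\lambda_n=n^{-1/2+\eta}$ with $0<\eta<1/2$. There is a nonrandom constant $C$ such that, eventually, \eqref{eq:opt} has exactly one solution, and
\begin{gather*}
\|\wh\Omega-\Omega^*\|_{\max}+\|\wh L-L^*\|_{\max}\le Cn^{-1/2+\eta},\\
\sign(\wh\Omega)=\sign(\Omega^*),\qquad\rank(\wh L)=\rank(L^*).
\end{gather*}
\end{theorem}

Theorem 2 of \cite{ZZW} has the rate $n^{-1/2+2\eta}$. Once the undirected edges are known, the remaining stages recover the whole graph.

\begin{theorem}\label{thm:graph}
Let Assumptions \ref{as:trans} and \ref{as:irrep} hold, and let $\lambda_n=\kappa_n=n^{-1/2+\eta}$ and $\nu_n=n^{-1/2+2\eta}$ with $0<\eta<1/4$. Then, eventually,
\[
\|\wh B-B^*\|_{\max}\le2n^{-1/2+\eta},\qquad
\sign(\wh B)=\sign(B^*),\qquad\wh\cG=\cG^* .
\]
In particular, $\Pr(\wh\cG=\cG^*)\to1$.
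\end{theorem}

These results contain Theorems 2 and 3 of \cite{ZZW}, which assume distinct eigenvalues and sufficiently small $\eta$, and conclude with probability tending to one.

\section{Numerical example}\label{sec:example}

This section shows that the assumptions can be met and justifies Remark \ref{rem:diag}. The proofs of the theorems do not depend on it.

Take $p=8$ and two layers $\{1,2,3\}$ and $\{4,\dots,8\}$. Let $a,b$ be their indicator vectors scaled to unit length, and $E_1,E_2$ their diagonal indicator matrices. Set $\Omega^*=I$ and $B^*=\frac32ba^\top$. Then
\[
L^*=\tfrac94aa^\top-\tfrac32(ab^\top+ba^\top),\qquad
J=\tfrac35(aa^\top-bb^\top)-\tfrac45(ab^\top+ba^\top),
\]
and the nonzero eigenvalues of $L^*$ are $3$ and $-3/4$. If $N$ is diagonal and $PNP=0$, then $N_{ii}=(e_i-e_j)^\top N(e_i-e_k)=0$ for distinct $i,j,k$ in one layer, where the $e_i$ are the coordinate vectors. So Assumption \ref{as:trans} holds.

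For $w\in\{0,1\}$ and $t=3\gamma/5$, put
\[
Z_w=\gamma J+\frac{3w-t}{2}(E_1-aa^\top)+\frac{5w+t}{4}(E_2-bb^\top).
\]
Then $\cP_\cS Z_w=wI$ and $\cP_\cT Z_w=\gamma J$. Also $\Theta^*Z_w\Theta^*\in\cS+\cT$, because $Z_w\in\cS+\cT$ and $\Theta^*=I+L^*$. Reading off the off-diagonal entries of $Z_w$ and the eigenvalues of $PZ_wP$ gives
\[
g_\gamma\big(F^\perp F^{-1}(wI,\gamma J)\big)=
\max\Big\{\frac{|t-w|}2,\ \frac{t+w}4,\ \frac{4\gamma}{5\sqrt{15}},\
\frac{|3w-t|}{2\gamma},\ \frac{5w+t}{4\gamma}\Big\}.
\]
Assumption \ref{as:irrep} corresponds to $w=0$, and the literal display in \cite{ZZW} to $w=1$. For $\gamma=2$ and $w=0$ the value is $0.6$, so all three theorems apply. For $\gamma=4$ it is $0.85$ when $w=1$, but $1.2$ when $w=0$.

Recovery does fail for $\gamma=4$. We use Proposition \ref{prop:slack} and Step 1 of the proof of Theorem \ref{thm:omega}, neither of which needs Assumption \ref{as:irrep}. On a sample path satisfying \eqref{eq:lil}, suppose that \eqref{eq:opt} has a solution with diagonal $\wh\Omega$ for infinitely many $n$. As $Z_0$ has zero diagonal and $\|Z_0\|_2=\gamma$, for these $n$ we have
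\[
\langle Z_0,\wh\Theta\rangle=\langle Z_0,\wh L\rangle\le\gamma\|\wh L\|_*=\langle\wh Z,\wh\Theta\rangle .
\]
A limit point $Z\in\cZ$ of $\wh Z$ along these $n$ therefore satisfies $\langle Z,\Theta^*\rangle\ge\langle Z_0,\Theta^*\rangle=R(\Omega^*,L^*)$. Proposition \ref{prop:slack} gives $a^\top Za=\gamma a^\top Ja=12/5$. But $Z$ has zero diagonal and entries at most one, so $a^\top Za\le2$. Thus, eventually, every solution has a false undirected edge.

\section{Conclusion}\label{sec:conclusion}

Identifiability of the sparse part, uniqueness of its estimator and the error bound all follow from the identity \eqref{eq:key}. The irrepresentable condition serves to locate the limit of the dual variable, which supplies the matrix $W$. Since the limit is found by compactness, the proof does not say how large $n$ must be. It would be useful to know whether a quantitative version can shorten the finite-sample analyses of \cite{CPW,PS} as well.

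\section*{Appendix: Proof of theorems}

The first proposition exploits \eqref{eq:key}. Its uniqueness part is analogous to the use of complementarity and nondegeneracy in semidefinite programming \cite{AHO}.

\begin{proposition}\label{prop:linear}
Let Assumption \ref{as:trans} hold, and let $W^*$ be a $p\times p$ matrix with $\ker W^*=\col(U)$. There is $c>0$ such that, whenever $\|W-W^*\|_2\le c$, each $\Theta\in\Sym$ has at most one decomposition $\Theta=\Omega+L$ with $\Omega\in\cS$ and $WL=0$. Such a decomposition satisfies
\[
c\,\|\Omega-\Omega^*\|_2\le\|W\|_2\,\|\Theta-\Theta^*\|_2 .
\]
\end{proposition}

\begin{proof}
If $N\in\cS$ and $W^*NP=0$, then the columns of $NP$ lie in $\col(U)$, so $PNP=0$. By \eqref{eq:proj} and Assumption \ref{as:trans}, $N=0$. Thus the linear map $N\mapsto W^*NP$ is injective on $\cS$, and $\|W^*NP\|_2\ge2c\|N\|_2$ on $\cS$ for some $c>0$. For $\|W-W^*\|_2\le c$ it follows that
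\[
\|WNP\|_2\ge c\|N\|_2\qquad(N\in\cS).
\]
For two decompositions, $N=\Omega-\Omega'=L'-L$ has $WN=0$, so $N=0$. For the bound, take $N=\Omega-\Omega^*$ and use \eqref{eq:key}, which holds because $WL=0$ and $L^*P=0$.
\end{proof}

The second proposition is the ordering criterion of \cite[Lemma 3]{ZZW}, which is related to that of \cite{CDW}; we prove it directly from \eqref{eq:sem}. Call a set of nodes \emph{closed} if it is a union of chain components and contains the parents of its nodes. Let $\cD$ be \eqref{eq:score} with $(\Sigma,\Omega)$ in place of $(\wh\Sigma,\wh\Omega)$, that is, $\cD(\tau,\cC)=\max_{i\in\tau}\{\Var(x_i\mid x_\cC)-(\Omega^{-1})_{ii}\}$.

\begin{proposition}\label{prop:order}
Let $(\Omega,B)$ be CG-feasible, $\cC$ a closed set, and $\tau$ a chain component outside $\cC$. Then $\cD(\tau,\cC)\ge0$, with equality if and only if $\pa(\tau)\subseteq\cC$. In that case $\cC\cup\tau$ is closed and $B_{\tau\cC}=\Sigma_{\tau\cC}(\Sigma_{\cC\cC})^{-1}$.
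\end{proposition}

\begin{proof}
Let $\cA$ be the union of $\cC$ and the components preceding $\tau$ in a causal ordering. It is closed, so $x_\cA=(I-B_{\cA\cA})^{-1}\epsilon_\cA$. This vector is independent of $\epsilon_\tau$, because $\cA\cap\tau=\emptyset$ and $\Omega$ is block diagonal over the components. As $\cA\supseteq\cC\cup\pa(\tau)$, equation \eqref{eq:sem} gives, for $i\in\tau$,
\[
\Var(x_i\mid x_\cC)-(\Omega^{-1})_{ii}
=\Var\Big(\sum_{j\notin\cC}\beta_{ij}x_j\Bigm|x_\cC\Big).
\]
Since $\Sigma\succ0$, the right side vanishes exactly when $\beta_{ij}=0$ for all $j\notin\cC$. If this holds for every $i\in\tau$, then $x_\tau=B_{\tau\cC}x_\cC+\epsilon_\tau$, whence $\Sigma_{\tau\cC}=B_{\tau\cC}\Sigma_{\cC\cC}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:ident}]
For small $\delta$ the support of $\Omega$ contains that of $\Omega^*$, so $\|\Omega\|_0\le\|\Omega^*\|_0$ forces $\Omega\in\cS$. Also $L=\Theta^*-\Omega$ is near $L^*$. Hence $U^\top LU$ is near $D$ and invertible, and
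\[
W=I-LU(U^\top LU)^{-1}U^\top
\]
is near $P$. The matrix $LU$ has rank $K\ge\rank(L)$, so its columns span $\col(L)$. Thus $WLU=0$ implies $WL=0$. Proposition \ref{prop:linear}, with $W^*=P$ and $\Theta=\Theta^*$, gives $\Omega=\Omega^*$.

The two models now share $\Sigma$, the chain components and $\cD$. Go through the components in a causal ordering for $B^*$, writing $\cC$ for the union of those before $\tau$. Proposition \ref{prop:order} for $B^*$ gives $\cD(\tau,\cC)=0$ at every step. By induction, the same proposition for $B$ shows that each $\cC$ is closed for $B$ too, and that the rows $\tau$ of both matrices equal $\Sigma_{\tau\cC}(\Sigma_{\cC\cC})^{-1}$ on $\cC$ and zero elsewhere. So $B=B^*$.
\end{proof}

For Theorem \ref{thm:omega} we need the standard complementary slackness conditions for the compact set
\[
\cZ=\{Z\in\Sym:\ Z_{ii}=0\text{ for all }i,\ \ \|Z\|_{\max}\le1,\ \ \|Z\|_2\le\gamma\}.
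\]

\begin{proposition}\label{prop:slack}
If $Z\in\cZ$ and $\Omega,L\in\Sym$, then $\langle Z,\Omega+L\rangle\le R(\Omega,L)$. Equality holds if and only if
\begin{equation}\label{eq:slack}
\begin{aligned}
Z_{ij}&=\sign(\omega_{ij})&&\text{whenever }i\ne j\text{ and }\omega_{ij}\ne0,\\
Zu&=\gamma\sign(d)\,u&&\text{whenever }Lu=du\text{ and }d\ne0 .
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}
Write $L=\sum_kd_ku_ku_k^\top$ with orthonormal $u_k$ and nonzero $d_k$. Then
\[
R(\Omega,L)-\langle Z,\Omega+L\rangle
=\sum_{i\ne j}\big(|\omega_{ij}|-Z_{ij}\omega_{ij}\big)
+\sum_k\big(\gamma|d_k|-d_ku_k^\top Zu_k\big).
\]
Every term is nonnegative. As $Zu_k$ has length at most $\gamma$, the equality case of the Cauchy--Schwarz inequality shows that all terms vanish exactly when \eqref{eq:slack} holds.
\end{proof}

When $Z\in\cZ$ and equality holds, we say that $Z$ \emph{certifies} $(\Omega,L)$.

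Randomness enters only once. By the law of the iterated logarithm \cite{HW}, the average of $n$ independent, identically distributed variables of finite variance differs from their mean by $O(\sqrt{\log\log n/n})$ almost surely. Applied to the entries of $\wh\Sigma$, this gives
\begin{equation}\label{eq:lil}
\wh\Sigma-\Sigma^*=o(\lambda_n)
\end{equation}
almost surely. From now on we fix a sample path satisfying \eqref{eq:lil} and take $n$ large.

\begin{proof}[\bf Proof of Theorem \ref{thm:omega}]
We drop the constraint $\Omega\succ0$ from \eqref{eq:opt} and restore it at the end.

\medskip\noindent\emph{Step 1: the first order condition.}
Since $\wh\Sigma\succ0$, the function $-l$ is bounded below and has compact sublevel sets in the positive definite cone. The penalty bounds $L$ on sublevel sets of the objective, so a minimizer $(\wh\Omega,\wh L)$ exists. By strict convexity of $-l$, all minimizers share the same matrices
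\[
\wh\Theta=\wh\Omega+\wh L,\qquad
\wh Z=\lambda_n^{-1}\nabla l(\wh\Theta)=\lambda_n^{-1}(\wh\Theta^{-1}-\wh\Sigma).
\]
The first order condition says that $\wh Z$ is a subgradient of $\|\cdot\|_{1,\off}$ at $\wh\Omega$ and of $\gamma\|\cdot\|_*$ at $\wh L$. A subgradient of a seminorm is a linear functional that is dominated by the seminorm and agrees with it at the given point. Hence $\wh Z\in\cZ$, and $\wh Z$ certifies every minimizer. In particular $\wh Z$ is bounded, so \eqref{eq:lil} gives
\begin{equation}\label{eq:expand}
\wh\Theta=(\wh\Sigma+\lambda_n\wh Z)^{-1}
=\Theta^*-\lambda_n\Theta^*\wh Z\Theta^*+o(\lambda_n).
\end{equation}

\medskip\noindent\emph{Step 2: the limit of $\wh Z$.}
Let $(H_1,H_2)=F^{-1}(\sign(\Omega^*_{\off}),\gamma J)$ and $Z^*=\Sigma^*(H_1+H_2)\Sigma^*$. By \eqref{eq:proj}, the definition of $F$ and Assumption \ref{as:irrep} say that
\begin{equation}\label{eq:zstar}
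\begin{aligned}
\cP_\cS Z^*&=\sign(\Omega^*_{\off}),&\qquad\|\cP_{\cS^\perp}Z^*\|_{\max}&<1,\\
Z^*&=\gamma J+PZ^*P,&\|PZ^*P\|_2&<\gamma .
\end{aligned}
\end{equation}
So $Z^*$ lies in $\cZ$ and certifies $(\Omega^*,L^*)$. Applying Proposition \ref{prop:slack} to $(\Omega^*,L^*)$ and to $(\wh\Omega,\wh L)$ yields
\begin{equation}\label{eq:pair}
\langle\wh Z-Z^*,\Theta^*\rangle\le0\le\langle\wh Z-Z^*,\wh\Theta\rangle .
\end{equation}

Let $Z\in\cZ$ be any limit point of $\wh Z$. Since $\wh\Theta\to\Theta^*$, \eqref{eq:pair} gives $\langle Z-Z^*,\Theta^*\rangle=0$, so $Z$ also certifies $(\Omega^*,L^*)$. By \eqref{eq:slack} and the zero diagonals, $Z-Z^*$ vanishes on the support of $\Omega^*$ and $(Z-Z^*)U=0$. It is therefore orthogonal to $\cS+\cT$, which contains $H_1+H_2=\Theta^*Z^*\Theta^*$:
\[
\langle Z-Z^*,\Theta^*Z^*\Theta^*\rangle=0 .
\]
Next, \eqref{eq:pair} implies $\langle\wh Z-Z^*,\Theta^*-\wh\Theta\rangle\le0$. Dividing by $\lambda_n$ and using \eqref{eq:expand}, we get
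\[
\langle Z-Z^*,\Theta^*Z\Theta^*\rangle\le0 .
\]
Subtraction gives $\langle Z-Z^*,\Theta^*(Z-Z^*)\Theta^*\rangle\le0$, and so $Z=Z^*$ because $\Theta^*\succ0$. As $\cZ$ is compact, $\wh Z\to Z^*$.

\medskip\noindent\emph{Step 3: the estimator.}
Put $\wh W=\gamma^2I-\wh Z^2$. It converges to
\[
W^*=\gamma^2I-(Z^*)^2=\gamma^2P-(PZ^*P)^2,
\]
whose kernel is $\col(U)$ by \eqref{eq:zstar}. Also by \eqref{eq:zstar}, for large $n$ we have $|\wh Z_{ij}|<1$ wherever $\omega^*_{ij}=0$. Hence \eqref{eq:slack} shows that every minimizer satisfies
\[
\wh\Omega\in\cS,\qquad\wh W\wh L=0 .
\]
By Proposition \ref{prop:linear} the minimizer is unique. Since \eqref{eq:expand} gives $\|\wh\Theta-\Theta^*\|_2\le2\gamma\|\Theta^*\|_2^2\lambda_n$, the same proposition bounds $\|\wh\Omega-\Omega^*\|_2$ by a nonrandom multiple of $\lambda_n$. A bound of the same form follows for $\wh L-L^*=(\wh\Theta-\Theta^*)-(\wh\Omega-\Omega^*)$.

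Now $\wh\Omega\in\cS$ and $\wh\Omega\to\Omega^*$ give $\sign(\wh\Omega)=\sign(\Omega^*)$ for large $n$. Small perturbations cannot lower the rank of $L^*$ or of $W^*$, so
\[
K\le\rank(\wh L)\le\dim\ker\wh W\le\dim\ker W^*=K .
\]
Finally, $\wh\Omega\succ0$ for large $n$. The unique minimizer of the relaxed problem is thus the unique solution of \eqref{eq:opt}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:graph}]
We follow the stages of the algorithm, as in \cite{ZZW}. By Theorem \ref{thm:omega}, the estimated chain components are correct for large $n$, and $\wh\cD(\tau,\cC)$ converges to the true $\cD(\tau,\cC)$ for each of the finitely many pairs $(\tau,\cC)$. So for large $n$, every pair with $\cD=0$ has a smaller score $\wh\cD$ than every pair with $\cD>0$. If the current set $\cC$ is closed, the first remaining component in any causal ordering has all its parents in $\cC$. By Proposition \ref{prop:order}, the selected component $\tau$ then has $\pa(\tau)\subseteq\cC$ too, and $\cC\cup\tau$ is closed. By induction the estimated ordering is causal.

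By Proposition \ref{prop:order} again, $\wh B^{\rm reg}$ and $B^*$ are the values at $\wh\Sigma$ and $\Sigma^*$ of the same smooth map, one for each of the finitely many causal orderings. Thus \eqref{eq:lil} gives $\wh B^{\rm reg}-B^*=o(\kappa_n)$. As $\|\wh B^{\rm svd}-\wh B^{\rm reg}\|_2\le\kappa_n$, we obtain $\|\wh B^{\rm svd}-B^*\|_{\max}\le2\kappa_n$.

For large $n$ we have $2\kappa_n<\nu_n$, and every nonzero $|\beta^*_{ij}|$ exceeds $\nu_n+2\kappa_n$. The support of $B^*$ lies in the regression blocks, so the last step keeps exactly the entries in that support, with the correct signs. Hence $\|\wh B-B^*\|_{\max}\le2\kappa_n$ and $\sign(\wh B)=\sign(B^*)$. Together with $\sign(\wh\Omega)=\sign(\Omega^*)$, this gives $\wh\cG=\cG^*$.
\end{proof}

\end{document}
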